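\documentclass[aps,prx,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\braa}[1]{\langle\!\langle#1|}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\C}{\mathbb C}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Optimal symmetry testing of quantum dynamics by counting dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deciding whether an unknown unitary has a prescribed symmetry is a basic task in the study of quantum dynamics. For testing a subgroup of a compact group against the Haar measure, Hayashi, Chen, Zhu, and Wang proved that a max-relative entropy gives the optimal type-II error, and that a parallel protocol attains it even when indefinite causal order is allowed. We give a short proof of this theorem, in full generality, that uses no irreducible representations. To each vector we attach the ratio between the dimensions spanned by its orbits under the subgroup and under the group. Every such ratio is the type-II error of a parallel test, and one trace inequality shows that no strategy beats the smallest ratio. The same argument gives the exact parallel optimum for a reference system of any fixed dimension.
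\end{abstract}

\maketitle

\textbf{Introduction.}---
Many questions about a quantum device concern a single property of its dynamics, and they can be answered with far fewer queries than a full reconstruction needs~\cite{MdW}. Being the identity, being diagonal (Z-symmetry), and being real (T-symmetry) are three such properties of a unitary. Each defines a subgroup. One therefore asks how often a test that accepts the subgroup must also accept a Haar-random unitary.

Chen \emph{et al.}~\cite{Chen} bounded this type-II error from below by means of the max-relative entropy, and matched the bound for qubit Z- and T-symmetry with a few queries. Hayashi, Chen, Zhu, and Wang~\cite{HCZW} then showed that a parallel protocol attains the bound for every compact group, subgroup, and representation. Parallel protocols are also known to be optimal for discriminating and estimating group elements~\cite{CDP,BMQ22,Hayashi} and for identifying cosets~\cite{Zhandry,CP}. More recently, Cao \emph{et al.}~\cite{Cao} obtained a quantitative converse for parallel subgroup tests, again by representation theory.

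The proof in Ref.~\cite{HCZW} evaluates the two sides separately. It decomposes the representation under the group and then under the subgroup, finds the block forms of two averaged Choi operators from the orthogonality relations, and optimizes in each block to get their max-relative entropy. It then designs a weighted input state and computes its error, which turns out to be the same number.

Here we prove the equality without evaluating either side. We need only the invariance of the Haar measure and the spectral theorem. The explicit formula of Ref.~\cite{HCZW}, which was a step in the earlier proof, becomes a consequence, and it extends to reference systems of limited dimension.

\textbf{Unitary subgroup hypothesis testing.}---
We use the setting of Ref.~\cite{HCZW}. A compact group $G$ acts on a Hilbert space $\cH$ of finite dimension $N$ through a continuous unitary representation $f$. For $n$ queries to a unitary $g$, one takes $f(g)=g^{\otimes n}$. The symmetry is a closed subgroup $G_0$, and $\mu$, $\mu_0$ are the Haar probability measures of $G$, $G_0$. With $\kett{X}:=\sum_k X\ket{k}\otimes\ket{k}$, the two performance operators are
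\begin{equation}
\rho_\nu:=\int\kett{f(g)}\braa{f(g)}\,\nu(dg),\qquad \nu\in\{\mu,\mu_0\}.
\end{equation}
Their max-relative entropy~\cite{Datta} is
\begin{equation}
D_{\max}(\rho_{\mu_0}\|\rho_\mu):=\min\{t:\rho_{\mu_0}\le e^t\rho_\mu\}.
\end{equation}

A strategy is described by a tester $T\ge0$ on $\cH\otimes\cH$, which accepts $g$ with probability $p(g)=\braa{f(g)}T\kett{f(g)}$. Its type-II error is $\Tr T\rho_\mu$. Its worst-case and average type-I errors are
\begin{equation}
\alpha=1-\min_{g\in G_0}p(g),\qquad \bar\alpha=1-\Tr T\rho_{\mu_0}.
\end{equation}
An indefinite-causal-order (ICO) strategy is one for which some $T'\ge0$ makes $\Tr(T+T')C=1$ whenever $C$ is the Choi operator of a product of channels, one for each query~\cite{BMQ21,BMQ22}. This class contains the adaptive strategies and, among them, the parallel ones. A parallel protocol prepares a pure state of $\cH$ and a reference system, applies $f(g)\otimes I$, and accepts according to an effect $0\le M\le I$.

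Let $\beta_{PAR}(\epsilon)$ and $\beta_{ICO}(\epsilon)$ be the infimum of the type-II error over parallel and ICO strategies, respectively, subject to $\alpha\le\epsilon$. Let $\bar\beta_{ICO}(\epsilon)$ be the infimum over ICO strategies subject to $\bar\alpha\le\epsilon$.

\textbf{Main Results.}---
For $v\in\cH\otimes\C^l$, write $[Gv]$ and $[G_0v]$ for the linear spans of the vectors $(f(g)\otimes I)v$ with $g\in G$ and with $g\in G_0$. The proof is organized around the number
\begin{equation}\label{eq:R}
R_l:=\max_{0\ne v\in\cH\otimes\C^l}\frac{\dim[Gv]}{\dim[G_0v]}.
\end{equation}
The maximum exists because the ratio takes finitely many values.

\begin{theorem}[Optimal type-II error]\label{thm:main}
For all $G$, $G_0$, $f$ as above and all $\epsilon\in[0,1]$,
\begin{equation}
\begin{aligned}
\beta_{PAR}(\epsilon)&=\beta_{ICO}(\epsilon)=\bar\beta_{ICO}(\epsilon)\\
&=(1-\epsilon)e^{-D_{\max}(\rho_{\mu_0}\|\rho_\mu)}=\frac{1-\epsilon}{R_N}.
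\end{aligned}
\end{equation}
\end{theorem}

The first three equalities are Theorem~1 of Ref.~\cite{HCZW}. Adding the fourth is what shortens the proof, which is given in Sections~\ref{sec:chain}--\ref{sec:parallel} of the Supplemental Material. We comment on its two steps and on their background.

\paragraph{Every Ratio Is Attained.}
Multiply $v$ by the inverse square root of the $G$-average of $\proj{v}$. Neither dimension changes, but the average output under $\mu$ is now maximally mixed on $[Gv]$. The outputs under $G_0$ span a subspace of dimension $\dim[G_0v]$. Accepting this subspace gives type-I error zero and type-II error $\dim[G_0v]/\dim[Gv]$.

\paragraph{An Eigenvector Gives the Best Ratio.}
The number $e^{D_{\max}}$ is the top eigenvalue of $A=\rho_\mu^{-1/2}\rho_{\mu_0}\rho_\mu^{-1/2}$. If $v$ is a top eigenvector, so is every nonzero vector of $[G_0v]$. On the other hand, the $G$-average of $A$ is a projection, so the trace of $A$ over $[Gv]$ is at most $\dim[Gv]$. Hence $e^{D_{\max}}\dim[G_0v]\le\dim[Gv]$.

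\paragraph{Relation to Earlier Methods.}
The inverse square root is the usual normalization behind square-root measurements and canonical tight frames~\cite{EF,EB}. Ratios of dimensions already govern coset identification in finite groups, where the optimal success probability found by Copeland and Pommersheim~\cite{CP} equals $R_N/[G:G_0]$ by Eq.~\eqref{eq:old} below. The number $1/R_l$ is also the Pimsner--Popa constant of the inclusion between the commutants of $G$ and $G_0$. In that language, the right side of Eq.~\eqref{eq:formula} is the formula of Ref.~\cite[Theorem~6.1]{PP}, and the link between this constant and $D_{\max}$ is due to Gao, Junge, and LaRacuente~\cite{GJL}. Those evaluations use block decompositions, and none of these results is assumed here.

Irreducible representations enter only when one wants the value of $R_l$. Let $\lambda$ and $\eta$ range over those of $G$ and of $G_0$ that occur in $f$, with dimensions $d_\lambda$ and $d_\eta$. Let $n_\lambda$ be the multiplicity of $\lambda$ in $f$, and $n_{\eta,\lambda}$ that of $\eta$ in $\lambda$.

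\begin{theorem}[Solution for every reference dimension]\label{thm:formula}
Among parallel protocols with reference system $\C^l$ and with worst-case (or average) type-I error at most $\epsilon$, the least type-II error is $(1-\epsilon)/R_l$. Moreover,
\begin{equation}\label{eq:formula}
R_l=\max_\eta\frac1{d_\eta}\sum_\lambda d_\lambda\min\{n_{\eta,\lambda},\,l\,n_\lambda\}.
\end{equation}
\end{theorem}

Since $n_{\eta,\lambda}\le d_\lambda\le N$, the case $l=N$ recovers Theorem~2 of Ref.~\cite{HCZW},
\begin{equation}\label{eq:old}
e^{D_{\max}(\rho_{\mu_0}\|\rho_\mu)}=R_N=\max_\eta\frac1{d_\eta}\sum_\lambda d_\lambda n_{\eta,\lambda}.
\end{equation}
Comparing the sums term by term, $\C^l$ suffices for the unrestricted optimum at $\epsilon<1$ if and only if some maximizer $\eta$ in Eq.~\eqref{eq:old} has $n_{\eta,\lambda}\le l\,n_\lambda$ for all $\lambda$. For $l=1$, Ref.~\cite{HCZW} gave the sufficient condition $d_\eta n_{\eta,\lambda}\le n_\lambda$.

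\textbf{Applications.}---
We illustrate Theorem~\ref{thm:formula} on the three qubit problems of Ref.~\cite{HCZW}, where $G=\mathrm U(2)$, $f(g)=g^{\otimes n}$, and $\epsilon=0$. The errors agree with the ones found there. The calculations are in Section~\ref{sec:cases}.

\textbf{Identity Testing.}
For $G_0=\{I\}$, the optimal error is $6/[(n+1)(n+2)(n+3)]$. A parallel protocol can attain it exactly when $l\ge n+1$.

\textbf{Z-symmetry Testing.}
For the diagonal subgroup, the optimal error is $1/\lfloor(n+2)^2/4\rfloor$, and $l=1$ suffices.

\textbf{T-symmetry Testing.}
For $G_0=\mathrm O(2)$, the optimal error is $8/[(n+2)(n+4)]$ for even $n$ and $8/[(n+1)(n+3)]$ for odd $n$. Again $l=1$ suffices.

\textbf{Concluding remarks.}---
Parallel protocols are optimal for subgroup testing because an eigenvector that witnesses the max-relative entropy can itself be rescaled into an input state. An optimal protocol can thus be computed from the two group averages by linear algebra, with no knowledge of branching rules. The argument does not address the gate complexity of this protocol. It would also be interesting to know when adaptive strategies with a small memory can improve on Theorem~\ref{thm:formula}.

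\clearpage
\onecolumngrid
\begin{center}
\textbf{\large Supplemental Material for\\ ``Optimal symmetry testing of quantum dynamics by counting dimensions''}
\end{center}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}
\setcounter{secnumdepth}{2}

Section~\ref{sec:notation} fixes the notation. Theorem~\ref{thm:main} is proved in Sections~\ref{sec:chain}--\ref{sec:parallel}, and Theorem~\ref{thm:formula} in Section~\ref{sec:calc}. Section~\ref{sec:cases} treats the examples.

\section{Notations}\label{sec:notation}

Fix $l\ge1$, and let $U_g:=f(g)\otimes I$ act on $\cK:=\cH\otimes\C^l$. The two twirling maps are
\begin{equation}
\cT_G(X):=\int_G U_gXU_g^\dagger\,\mu(dg),\qquad
\cT_{G_0}(X):=\int_{G_0}U_gXU_g^\dagger\,\mu_0(dg).
\end{equation}
By invariance of the Haar measures, $\cT_G(X)$ commutes with $U_g$ for $g\in G$, $\cT_{G_0}(X)$ commutes with $U_g$ for $g\in G_0$, and $\cT_G\circ\cT_{G_0}=\cT_G$.

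For $0\ne v\in\cK$, let $P_v$ be the projection onto $[Gv]$ and put $S_v:=\cT_G(\proj v)$. Both commute with every $U_g$. The support of $S_v$ is $[Gv]$. Indeed, $\bra wS_v\ket w$ is the Haar integral of the continuous function $|\bra wU_g\ket v|^2$, so it vanishes exactly when $w\perp[Gv]$. Taking the inverse on the support, we define
\begin{equation}\label{eq:flat}
\tilde v:=S_v^{-1/2}v,\qquad\text{so that}\qquad
\cT_G(\proj{\tilde v})=S_v^{-1/2}S_vS_v^{-1/2}=P_v .
\end{equation}

\section{Detailed proofs of the main results}

\subsection{Two lemmas and the proof of Theorem~\ref{thm:main}}\label{sec:chain}

\begin{lemma}[Operator bound]\label{lem:bound}
Every nonzero $x\in\cK$ satisfies $\cT_{G_0}(\proj x)\le R_l\,\cT_G(\proj x)$.
\end{lemma}

\begin{lemma}[Parallel scheme]\label{lem:parallel}
For every nonzero $v\in\cK$, some parallel protocol on $\cK$ accepts each $g\in G_0$ with certainty and has type-II error $\dim[G_0v]/\dim[Gv]$.
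\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $l=N$, so that $\cK=\cH\otimes\cH$. It suffices to show
\begin{equation}\label{eq:chain}
\frac{1-\epsilon}{R_N}
\stackrel{(a)}{\ge}\beta_{PAR}(\epsilon)
\ge\beta_{ICO}(\epsilon)
\ge\bar\beta_{ICO}(\epsilon)
\stackrel{(b)}{\ge}(1-\epsilon)e^{-D_{\max}(\rho_{\mu_0}\|\rho_\mu)}
\stackrel{(c)}{\ge}\frac{1-\epsilon}{R_N}.
\end{equation}
For $(a)$, apply Lemma~\ref{lem:parallel} to a maximizer in Eq.~\eqref{eq:R} and multiply the accepting effect by $1-\epsilon$. The next two steps enlarge the feasible set. Step $(b)$ is the bound of Ref.~\cite{Chen}: any $T\ge0$ with $\bar\alpha\le\epsilon$ satisfies $1-\epsilon\le\Tr T\rho_{\mu_0}\le e^{D_{\max}(\rho_{\mu_0}\|\rho_\mu)}\Tr T\rho_\mu$. For $(c)$, take $x=\kett I$ in Lemma~\ref{lem:bound}. Since $U_g\kett I=\kett{f(g)}$, this gives $\rho_{\mu_0}\le R_N\rho_\mu$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bound}: Operator bound}

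Put
\begin{equation}
A:=\cT_{G_0}(\proj{\tilde x})=S_x^{-1/2}\,\cT_{G_0}(\proj x)\,S_x^{-1/2}.
\end{equation}
Then $A\ge0$, and $\cT_G(A)=P_x$ by Eq.~\eqref{eq:flat}. Let $a$ be the largest eigenvalue of $A$, with eigenvector $v$. Since $A$ commutes with $U_g$ for $g\in G_0$, it acts as the scalar $a$ on the subspace $[G_0v]$ of $[Gv]$. Therefore
\begin{equation}\label{eq:key}
a\dim[G_0v]\;\le\;\Tr P_vA\;=\;\Tr P_v\cT_G(A)\;=\;\Tr P_vP_x\;\le\;\dim[Gv],
\end{equation}
where the first equality holds because $P_v$ commutes with every $U_g$. Thus $a\le R_l$, that is, $A\le R_lI$. Multiply by $S_x^{1/2}$ on the left and on the right. As $\cT_{G_0}(\proj x)$ is supported in $[Gx]$, the result is $\cT_{G_0}(\proj x)\le R_lS_x$. \qed

\subsection{Proof of Lemma~\ref{lem:parallel}: Parallel scheme}\label{sec:parallel}

Use the input $\psi:=\tilde v/\sqrt{\dim[Gv]}$. By Eq.~\eqref{eq:flat}, $\cT_G(\proj\psi)=P_v/\dim[Gv]$, and taking traces shows that $\psi$ is a unit vector. Accept with the projection $M$ onto
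\begin{equation}
[G_0\psi]=S_v^{-1/2}[G_0v].
\end{equation}
This space contains $U_g\psi$ for every $g\in G_0$, so these elements are accepted with certainty. Since $S_v^{-1/2}$ maps $[Gv]$ bijectively onto itself, the space lies in $[Gv]$ and has dimension $\dim[G_0v]$. The type-II error is therefore
\begin{equation}
\Tr M\,\cT_G(\proj\psi)=\frac{\Tr MP_v}{\dim[Gv]}=\frac{\dim[G_0v]}{\dim[Gv]}.
\end{equation}
This proves Lemma~\ref{lem:parallel} and completes the proof of Theorem~\ref{thm:main}. \qed

\medskip
\noindent\emph{Remark.}
The Supplemental Material of Ref.~\cite{HCZW} adds that the optimum is unchanged if the test must be $G_0$-invariant, or if every $T\ge0$ is allowed. The chain~\eqref{eq:chain} gives both statements. Step $(b)$ uses only $T\ge0$. In step $(a)$, the projection $M$ commutes with $U_g$ for $g\in G_0$. So does the associated tester $T=(1-\epsilon)(I\otimes B)^\dagger M(I\otimes B)$, where $B$ is defined by $\psi=(I\otimes B)\kett I$.

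\subsection{Calculation of $R_l$ and proof of Theorem~\ref{thm:formula}}\label{sec:calc}

As in step $(a)$, Lemma~\ref{lem:parallel} gives a protocol on $\cK$ with $\alpha=\bar\alpha=\epsilon$ and type-II error $(1-\epsilon)/R_l$. Conversely, Lemma~\ref{lem:bound} shows that every protocol $(\psi,M)$ on $\cK$ with $\bar\alpha\le\epsilon$ satisfies
\begin{equation}
1-\epsilon\le\Tr M\,\cT_{G_0}(\proj\psi)\le R_l\Tr M\,\cT_G(\proj\psi).
\end{equation}
Since $\bar\alpha\le\alpha$, this proves the first assertion. By linearity, the converse also covers mixed inputs.

For Eq.~\eqref{eq:formula} we use only complete reducibility and Schur's lemma. Write $\cU_\lambda$ and $\cU_\eta$ for the irreducible spaces, and put
\begin{equation}
k_{\eta,\lambda}:=\min\{n_{\eta,\lambda},\,l\,n_\lambda\},\qquad
m_\eta:=\sum_\lambda d_\lambda k_{\eta,\lambda}.
\end{equation}
We must show that $R_l=\max_\eta m_\eta/d_\eta$.

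\emph{Upper bound.}
Let $Y\subseteq\cK$ be an irreducible $G_0$-subspace of type $\eta$, and let $[GY]$ be the span of its translates under $G$. A $G$-equivariant map on $[GY]$ is determined by its restriction to $Y$. Hence the multiplicity of $\lambda$ in $[GY]$ is
\begin{equation}
\dim\Hom_G([GY],\cU_\lambda)\le\dim\Hom_{G_0}(Y,\cU_\lambda)=n_{\eta,\lambda}.
\end{equation}
It is also at most $l\,n_\lambda$, the multiplicity of $\lambda$ in $\cK$. So $\dim[GY]\le m_\eta$. For any $v\ne0$, split $[G_0v]=\bigoplus_jY_j$ into irreducible $G_0$-subspaces of types $\eta_j$. Then $[Gv]=\sum_j[GY_j]$, and
\begin{equation}
\frac{\dim[Gv]}{\dim[G_0v]}\le\frac{\sum_jm_{\eta_j}}{\sum_jd_{\eta_j}}\le\max_\eta\frac{m_\eta}{d_\eta}.
\end{equation}

\emph{Lower bound.}
Fix $\eta$. The space $\cK$ contains a copy of $W:=\bigoplus_\lambda\cU_\lambda^{\oplus k_{\eta,\lambda}}$, which has dimension $m_\eta>0$. For each $\lambda$, choose linearly independent $G_0$-equivariant maps $J_{\lambda,i}:\cU_\eta\to\cU_\lambda$ with $1\le i\le k_{\eta,\lambda}$. Together they form an embedding $J:\cU_\eta\to W$. Any nonzero $v\in J\cU_\eta$ has $[G_0v]=J\cU_\eta$, of dimension $d_\eta$.

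Suppose that $[Gv]\ne W$. Projecting onto an irreducible subspace of its orthogonal complement in $W$ gives a nonzero $G$-equivariant map $W\to\cU_\lambda$, for some $\lambda$, that vanishes on $J\cU_\eta$. By Schur's lemma this map has the form $w\mapsto\sum_ic_iw_{\lambda,i}$. Hence $\sum_ic_iJ_{\lambda,i}=0$, contradicting linear independence. So $[Gv]=W$, and $R_l\ge m_\eta/d_\eta$. \qed

\section{Applications via case study}\label{sec:cases}

For $G=\mathrm U(2)$ and $f(g)=g^{\otimes n}$, the irreducible spaces that occur are $\det^k\otimes\operatorname{Sym}^{n-2k}\C^2$ with $0\le k\le n/2$. They have dimensions $d_k=n-2k+1$, and the one with $k=0$ has multiplicity $n_0=1$. Put $s:=\sum_kd_k=\lfloor(n+2)^2/4\rfloor$.

\subsection{Identity test}
Here $d_\eta=1$ and $n_{\eta,k}=d_k$, so $R_N=\sum_kd_k^2=(n+1)(n+2)(n+3)/6$. We have $R_l=R_N$ exactly when $d_k\le l\,n_k$ for all $k$. The condition for $k=0$ is $l\ge n+1$, and it implies the others.

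\subsection{Z-symmetry test}
A character of the diagonal subgroup occurs at most once in each irreducible space, so $R_1=R_N\le s$. The character of weight $(\lceil n/2\rceil,\lfloor n/2\rfloor)$ occurs in all of them, so $R_N=s$.

\subsection{T-symmetry test}
The weights of $\mathrm{SO}(2)$ in the $k$th space are $n-2k,\,n-2k-2,\dots,-(n-2k)$, each occurring once. Hence $n_{\eta,k}\le1$ for $G_0=\mathrm O(2)$, and $R_1=R_N$. Each pair of nonzero weights $\pm j$ forms a two-dimensional $\eta$, whose value in Eq.~\eqref{eq:old} is at most $s/2$.

For odd $n$, every $\eta$ is of this kind, and the pair $\pm1$ occurs for all $k$. Thus $R_N=s/2=(n+1)(n+3)/8$.

For even $n$, the group $\mathrm O(2)$ acts on the zero-weight line of the $k$th space by $\det^k$, because it fixes $(e_1^2+e_2^2)^{n/2-k}\in\operatorname{Sym}^{n-2k}\C^2$. The two one-dimensional $\eta$ therefore have values $\sum_{k\text{ even}}d_k$ and $\sum_{k\text{ odd}}d_k$. These add up to $s$, and the first is the larger. Thus $R_N=(n+1)+(n-3)+\cdots=(n+2)(n+4)/8$.

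\end{document}
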